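# Guarded Naturality Is Decidable for Cartesian Closed Functorial String Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the word problem for string diagrams built from cartesian closed structure, functor boxes, adjunctions, and natural transformations between strictly positive functor expressions, with no equations beyond the defining laws. We compute a canonical form, and so decide equality, when the declared transformations are *guarded*: up to products, each variable in a target lies directly inside a functor symbol that belongs to no declared adjunction. Variables may be copied, discarded, merged and created. We also show that one unguarded transformation can make equality undecidable, and that equality is undecidable for a fixed guarded signature if cartesian closed structure is replaced by symmetric monoidal closed structure.

**Keywords:** string diagrams, functor boxes, naturality, word problem, normalisation

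## 1 Introduction

Three subjects meet in this paper: ***functor boxes***, ***naturality***, and the ***word problem***.

Functor boxes [21] let string diagrams speak about functors. Alvarez-Picallo, Ghica, Sprunger and Zanasi [4] combine them with natural transformations, adjunctions and cartesian closed structure, and use the resulting calculus to verify reverse-mode automatic differentiation. Their data structure, the hypernet, identifies diagrams that differ by the symmetric monoidal laws. The other laws must still be applied by rewriting, in either direction. We ask whether a computable representation can absorb all of them. Equivalently, can one decide whether a diagram commutes for formal reasons?

The difficult law is naturality, because a variable can be repeated or missing on either side of a transformation. Reverse differentiation exhibits all four patterns, since it turns contraction into addition and weakening into zero. A morphism slides through a repeated variable only if its copies agree, and a missing variable lets an arbitrary morphism appear from nothing. A proof can therefore pass through types and diagrams that occur on neither side of the equation.

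Our main contribution is a ***canonical form*** that absorbs every law of the cartesian closed calculus, for finite guarded signatures without additional equations (Theorem 3.8). There is no linearity assumption. The algorithm replaces each use of a transformation by its most general instance. That instance involves coproducts, which the calculus lacks. We obtain them in a conservative extension to which all the transformations extend, and guardedness confines them to the insides of boxes.

Our second contribution is to show that neither hypothesis can simply be dropped. For each way in which a variable can be unguarded, a single transformation of that shape can make equality ***undecidable*** (Theorem 4.1). Without cartesian products, equality is undecidable even for a guarded signature (Theorem 4.2). So the unrestricted calculus has no computable sound and complete representation by finite graphs.

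## 2 Functorial string diagrams

We write diagrams as terms. A functor box around $f$ is written $Kf$, and an abstraction box is written $\Lambda f$. We work in one category and keep products non-strict.

### 2.1 Signatures and diagrams

Fix finitely many *opaque symbols* $K$, each with an arity $n\ge0$, and finitely many *adjoint pairs* $(F,G)$ of further, distinct unary symbols. Nullary opaque symbols are base types. *Expressions* are given by

$$S ::= X \mid 1 \mid S\times S \mid A\Rightarrow S \mid K(S_1,\dots,S_n)\mid FS \mid GS .$$

Here $X$ is a variable and $A$ is a *type*, that is, an expression without variables. Thus expressions are strictly positive.

**Definition 2.1.** A *signature* $\Sigma$ consists of these symbols and finitely many *transformations* $\theta:S\to T$ between expressions. A *model* is a cartesian closed category with a functor for each symbol, an adjunction $F\dashv G$ for each adjoint pair, and a natural transformation for each $\theta$.

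A transformation without variables is an ordinary generating morphism.

*Diagrams* are generated by identities, composition, the cartesian closed operations, the boxes $K(\vec f)$, $Ff$, $Gf$, and the components at all types of the units $\eta$, the counits $\varepsilon$ and the transformations $\theta$. Two diagrams are *equal* if this follows from the laws of cartesian closed categories, functoriality, the triangle identities, and naturality of $\eta$, $\varepsilon$ and each $\theta$:

$$T(\vec f)\circ\theta_{\vec A}=\theta_{\vec B}\circ S(\vec f)\qquad(f_i:A_i\to B_i).$$

Types and diagrams modulo equality form the free model $\mathcal C$.

### 2.2 Guarded transformations

**Definition 2.2.** An expression is *guarded* if, for each occurrence of a variable, the nearest enclosing constructor other than $\times$ exists and is an opaque symbol. Equivalently, the guarded expressions $T$ are given by

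$$T ::= 1\mid T\times T\mid A\Rightarrow T\mid FT\mid GT\mid K(U_1,\dots,U_n),\qquad U ::= X\mid U\times U\mid T .$$

A signature is guarded if the target of each of its transformations is guarded.

Sources are unrestricted, and the condition does not concern the units and counits of the adjoint pairs. For opaque $K$ and $L$, the following are all guarded:

$$X\to KX,\qquad KKX\to KX,\qquad KLX\to LKX,\qquad X\times KY\to K(X\times Y),$$

$$KX\to K(X\times X),\qquad KX\to A,\qquad KX\times KX\to KX,\qquad 1\to KX .$$

A transformation $KX\to X$ is not guarded.

**Example 2.3.** Take $z:1\to KX$ and $m:KX\times KY\to K(X\times Y)$. For $f:A\times B\to C$, let

$$e_f=Kf\circ m_{A,B}\circ\langle z_A\circ{!},\mathrm{id}\rangle:KB\to KC .$$

Write $f=\mathrm{ev}\circ(\Lambda f\times\mathrm{id})$ and slide $\Lambda f$ through $m$ and into $z$. This gives $e_f=e_{\mathrm{ev}}$, so $e_f$ does not depend on $f$.

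The conclusion fails in the cartesian category of abelian groups, with $K$ and $m$ identities, where $e_f=f(0,-)$. So an equation between first-order diagrams may need function types in its proof.

## 3 A normalisation algorithm

Throughout this section $\Sigma$ is guarded. We define normal forms, evaluate diagrams in a model built from them, and prove that evaluation loses no information.

### 3.1 Worlds and normal forms

*Worlds* are types in which the arguments of opaque symbols may be formal sums:

$$\Gamma,\Delta,W ::= 1\mid W\times W\mid A\Rightarrow W\mid FW\mid GW\mid K(\Phi_1,\dots,\Phi_n).$$

Each $\Phi_i$ is a *family*, meaning a finite, possibly empty, list of worlds. We identify a one-element family with its member, so every type is a world. The *factors* of a world are the leaves of its outer tree of products, omitting $1$. Factors and members are distinguished by their positions.

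In the rest of Section 3, every clause for $K$ also applies to a left adjoint $F$. In that case there is one argument, and its family has exactly one member.

We define three kinds of map together.

- A *renaming* $\rho:\Gamma'\to\Gamma$ chooses, for each factor $V$ of $\Gamma$, a factor $V'$ of $\Gamma'$ and a factor map $V'\to V$.
- A *factor map* is $A\Rightarrow\rho$ or $G\rho$ for a renaming $\rho$, or $K(\vec\kappa)$ for family maps $\kappa_i$.
- A *family map* $\kappa:\Phi'\to\Phi$ chooses, for each member $\Delta'$ of $\Phi'$, a member $\Delta$ of $\Phi$ and a renaming $\Delta'\to\Delta$.

These compose by composing the choices. Worlds and renamings form a category $\mathbf{Ren}$, a full subcategory of the category $\mathbf{Fam}$ of families. Both have finite products. The product $\Phi\times\Psi$ lists the worlds $\Gamma\times\Delta$, for $\Gamma\in\Phi$ and $\Delta\in\Psi$, in lexicographic order.

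Substituting families for variables, with $\times$ read as this product, gives a world $T[\vec\Phi]$ and a family $U[\vec\Phi]$ for the expressions of Definition 2.2. Both are functorial in $\vec\Phi$. Guardedness ensures that $T[\vec\Phi]$ is a single world.

**Definition 3.1.** We define heads, neutrals and normal forms together. The *heads* out of $\Gamma$ are:

| Head | Data |
|---|---|
| $\mathsf{id}:\Gamma\to\Gamma$ | none |
| $n\,u:\Gamma\to W$ | a neutral $n:\Gamma\to(A\Rightarrow W)$ and $u\in\mathrm{Nf}_A(\Gamma)$ |
| $\mathsf{open}(n,m):\Gamma\to W$ | neutrals $n:\Gamma\to F\Delta$ and $m:\Delta\to GW$ |
| $\theta\langle s\rangle:\Gamma\to T[\vec\Phi(s)]$ | a transformation $\theta:S\to T$ and $s\in\mathrm{Nf}_S(\Gamma)$ |

A *neutral* $h.i:\Gamma\to V$ is a head $h:\Gamma\to W$ together with a position $i$ of a factor $V$ of $W$. The *normal forms* in $\mathrm{Nf}_S(\Gamma)$ are:

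| $S$ | Normal forms |
|---|---|
| $X$ | a hole $\Box_X$, whose world is $\Gamma$ |
| $1$, $S_1\times S_2$ | tuples of normal forms |
| $A\Rightarrow S'$ | $\mathsf{lam}(s)$ with $s\in\mathrm{Nf}_{S'}(\Gamma\times A)$ |
| $GS'$ | $\mathsf{shut}(s)$ with $s\in\mathrm{Nf}_{S'}(F\Gamma)$ |
| $K(\vec S)$ | $(n;(s_{i,\Delta}))$ with $n:\Gamma\to K(\vec\Psi)$ neutral and $s_{i,\Delta}\in\mathrm{Nf}_{S_i}(\Delta)$ for each $\Delta\in\Psi_i$ |

The family $\Phi_X(s)$ lists the worlds of the holes $\Box_X$ of $s$ from left to right. Holes inside a neutral are not counted, since $\theta\langle-\rangle$ binds them.

Graphically, a normal form is a nest of boxes, and a $K$-box has one compartment for each member of its families.

A renaming $\rho:\Gamma'\to\Gamma$ can be pushed through each of these objects, leaving a residual map. For a head $h:\Gamma\to W$ we write $h\cdot\rho=(h',\lambda)$, where $h':\Gamma'\to W'$ and $\lambda:W'\to W$. For a neutral, the residual is a factor map. For a normal form, $s\cdot\rho=(s',\vec\mu)$ has residual family maps $\mu_X:\Phi_X(s')\to\Phi_X(s)$.

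The action is defined by structural recursion:

$$\begin{aligned}
\mathsf{id}\cdot\rho&=(\mathsf{id},\rho),\\
(n\,u)\cdot\rho&=(n'\,u',\lambda)&&\text{if }n\cdot\rho=(n',A\Rightarrow\lambda)\text{ and }u\cdot\rho=u',\\
\mathsf{open}(n,m)\cdot\rho&=(\mathsf{open}(n',m'),\lambda')&&\text{if }n\cdot\rho=(n',F\lambda)\text{ and }m\cdot\lambda=(m',G\lambda'),\\
\theta\langle s\rangle\cdot\rho&=(\theta\langle s'\rangle,T[\vec\mu])&&\text{if }s\cdot\rho=(s',\vec\mu),\\
(h.i)\cdot\rho&=(h'.i',\iota)&&\text{if }h\cdot\rho=(h',\lambda)\text{ and }\lambda\text{ chooses }(i',\iota)\text{ for }i.
\end{aligned}$$

A hole is sent to a hole, with residual $\rho$. Tuples are renamed componentwise. The bodies of $\mathsf{lam}$ and $\mathsf{shut}$ are renamed along $\rho\times A$ and $F\rho$.

For a box with $n\cdot\rho=(n',K(\vec\kappa))$, the new neutral is $n'$. If $\kappa_i$ chooses $\sigma:\Delta'\to\Delta$ for $\Delta'$, the compartment at $\Delta'$ is $s_{i,\Delta}$ renamed along $\sigma$. Every hole of $s'$ thus comes with a hole of $s$ and a renaming between their worlds. These data form $\vec\mu$.

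**Lemma 3.2.** *For each head, neutral or normal form $x$, we have $x\cdot\mathrm{id}=(x,\mathrm{id})$. If $x\cdot\rho=(x',\lambda)$ and $x'\cdot\rho'=(x'',\lambda')$, then $x\cdot(\rho\rho')=(x'',\lambda\lambda')$.*

*Proof.* Use induction on $x$. For $\mathsf{open}$ and for boxes, the hypothesis for the first neutral says that its residuals compose. We then apply the hypothesis for the remaining subterms to those residuals. The cases $\theta\langle s\rangle$, $\mathsf{lam}$ and $\mathsf{shut}$ use functoriality of $T[-]$, $-\times A$ and $F$. The case $h.i$ is the definition of composition in $\mathbf{Ren}$, and the others are immediate. ∎

### 3.2 Evaluation

Let $\mathcal P$ be the cartesian closed category of presheaves on $\mathbf{Ren}$, with Yoneda embedding $\mathsf y$. We write $v[\rho]$ for restriction. An element of $(P\Rightarrow Q)(\Gamma)$ is a natural map $\varphi:\mathsf y\Gamma\times P\to Q$. Each presheaf extends to $\mathbf{Fam}$ by $P(\Phi)=\prod_{\Delta\in\Phi}P(\Delta)$.

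Interpret the opaque symbols and the left adjoints by

$$\hat K(\vec P)(\Gamma)=\coprod_{\vec\Psi,\ n:\Gamma\to K(\vec\Psi)}\ \prod_i P_i(\Psi_i),$$

where $n$ ranges over neutrals. Restriction is $(n,\vec v)[\rho]=(n',\vec v[\vec\kappa])$ when $n\cdot\rho=(n',K(\vec\kappa))$. By Lemma 3.2 this is a presheaf, and it is functorial in $\vec P$.

Pointwise, $\hat F$ is a coproduct of evaluation functors, so it preserves colimits. It therefore has a right adjoint, given by

$$\hat GQ(\Gamma)=\mathcal P(\hat F\mathsf y\Gamma,Q),\qquad \eta(v)(n,\rho)=(n,v[\rho]),\qquad\varepsilon(n,\varphi)=\varphi(n,\mathrm{id}).$$

Every expression $S$ now denotes a functor $\hat S$ on $\mathcal P$.

To interpret the transformations, fix presheaves $\vec P$. We define three operations by simultaneous recursion on expressions. The first reads off a normal form and the contents of its holes:

$${\downarrow_S}:\hat S(\vec P)(\Gamma)\to\coprod_{s\in\mathrm{Nf}_S(\Gamma)}\ \prod_XP_X(\Phi_X(s)).$$

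The other two take as parameters families $\vec\Phi$ and elements $p_X\in P_X(\Phi_X)$:

$$\begin{aligned}
{\uparrow^{\vec p}_T}(h,\kappa)&\in\hat T(\vec P)(\Gamma)&&\text{for a head }h:\Gamma\to W\text{ and a renaming }\kappa:W\to T[\vec\Phi],\\
{\Uparrow^{\vec p}_U}(\kappa)&\in\hat U(\vec P)(\Psi)&&\text{for a family map }\kappa:\Psi\to U[\vec\Phi].
\end{aligned}$$

We omit $\vec p$ when it is fixed. All three operations act componentwise on $1$ and $\times$.

For $\downarrow$, the remaining clauses are

$$\begin{aligned}
{\downarrow_X}v&=(\Box_X,v),\\
{\downarrow_{A\Rightarrow S}}\varphi&=(\mathsf{lam}(s),\vec p)&&\text{if }{\downarrow_S}\,\varphi(\pi_1,{\uparrow_A}(\mathsf{id},\pi_2))=(s,\vec p),\\
{\downarrow_{GS}}\varphi&=(\mathsf{shut}(s),\vec p)&&\text{if }{\downarrow_S}\,\varphi(\mathsf{id}.1,\mathrm{id}_\Gamma)=(s,\vec p).
\end{aligned}$$

The last two right-hand sides are computed in the worlds $\Gamma\times A$ and $F\Gamma$. At $K(\vec S)$, we keep the neutral, apply $\downarrow_{S_i}$ in every compartment, and concatenate the contents of the holes.

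For $\uparrow_T$ with $T$ neither $1$ nor a product, $\kappa$ consists of a position $i$ and a factor map. Put $n=h.i$.

- If the factor map is $K(\vec\kappa)$ and $T=K(\vec U)$, the result is $(n,({\Uparrow_{U_j}}(\kappa_j))_j)$.
- If it is $A\Rightarrow\kappa_0$ and $T=A\Rightarrow T'$, the result sends $(\rho,v)$ to ${\uparrow_{T'}}(n'\,({\downarrow_A}v),\kappa_0\lambda)$, where $n\cdot\rho=(n',A\Rightarrow\lambda)$.
- If it is $G\kappa_0$ and $T=GT'$, the result sends $(m,\rho)$ to ${\uparrow_{T'}}(\mathsf{open}(m,n'),\kappa_0\lambda)$, where $n\cdot\rho=(n',G\lambda)$.

Finally, ${\Uparrow_X}(\kappa)=p_X[\kappa]$. In the remaining cases ${\Uparrow_T}(\kappa)$ is ${\uparrow_T}(\mathsf{id},\kappa)$ on each member of $\Psi$.

**Lemma 3.3.** *These operations are well defined and have the following properties.*

1. *If $h\cdot\rho=(h',\lambda)$, then ${\uparrow}(h,\kappa)[\rho]={\uparrow}(h',\kappa\lambda)$. Also ${\Uparrow}(\kappa)[\kappa']={\Uparrow}(\kappa\kappa')$.*
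2. *For $\vec\mu:\vec\Phi'\to\vec\Phi$, we have ${\uparrow^{\vec p[\vec\mu]}_T}(h,\kappa)={\uparrow^{\vec p}_T}(h,T[\vec\mu]\kappa)$, and likewise for $\Uparrow$.*
3. *If ${\downarrow}v=(s,\vec p)$ and $s\cdot\rho=(s',\vec\mu)$, then ${\downarrow}(v[\rho])=(s',\vec p[\vec\mu])$.*
4. *All three operations are natural in $\vec P$.*

*Proof.* Use simultaneous induction on the expression, treating $\uparrow$ before $\Uparrow$.

The function defining $\uparrow$ at $A\Rightarrow T'$ is natural by (1) for $T'$, (3) for $A$ and Lemma 3.2. At $GT'$, suppose $m\cdot\sigma=(m',F\tau)$. Then $(m,\rho)[\sigma]=(m',\rho\tau)$, while renaming $\mathsf{open}(m,n')$ along $\sigma$ renames $n'$ along $\tau$. Naturality follows from Lemma 3.2 and (1) for $T'$.

For (1), suppose $\kappa$ selects the neutral $n$ and the factor map $\iota$, and let $n\cdot\rho=(n',\iota')$. Then $\kappa\lambda$ selects $n'$ and $\iota\iota'$. At $K$, the claim is the hypothesis for $\Uparrow$. At $\Rightarrow$ and $G$, it is Lemma 3.2. At a variable, it is functoriality of $P_X$.

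For (2) and (4), the parameters $\vec p$ are used only in $\Uparrow_X$. There $p_X[\mu_X][\kappa]=p_X[\mu_X\kappa]$, and restriction commutes with maps of presheaves. The other clauses propagate these equations. The operation $\downarrow$ returns elements of $\vec P$ without inspecting them, so it too is natural in $\vec P$.

For (3), the cases of variables, products and boxes follow from the definitions and the induction hypothesis. For $\Rightarrow$ and $G$, naturality of $\varphi$ and (1) give

$$\varphi[\rho](\pi_1,{\uparrow_A}(\mathsf{id},\pi_2))=\varphi(\pi_1,{\uparrow_A}(\mathsf{id},\pi_2))[\rho\times A],$$

$$\varphi[\rho](\mathsf{id}.1,\mathrm{id})=\varphi(\mathsf{id}.1,\mathrm{id})[F\rho].$$

Now apply (3) to the body. ∎

For a transformation $\theta:S\to T$, define

$$\hat\theta(v)={\uparrow^{\vec p}_T}(\theta\langle s\rangle,\mathrm{id}),\qquad\text{where }{\downarrow_S}v=(s,\vec p).$$

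If $s\cdot\rho=(s',\vec\mu)$, then parts (1), (2) and (3) give, in turn,

$$\hat\theta(v)[\rho]={\uparrow^{\vec p}}(\theta\langle s'\rangle,T[\vec\mu])={\uparrow^{\vec p[\vec\mu]}}(\theta\langle s'\rangle,\mathrm{id})=\hat\theta(v[\rho]).$$

So $\hat\theta$ is a map of presheaves, and by (4) it is natural in $\vec P$. Hence $\mathcal P$ is a model of $\Sigma$.

Write $\hat f:\hat A\to\hat B$ for the interpretation of a diagram $f:A\to B$. The *canonical form* of $f$ is

$$\mathrm{nf}(f)={\downarrow_B}\,\hat f\big({\uparrow_A}(\mathsf{id},\mathrm{id}_A)\big)\ \in\ \mathrm{Nf}_B(A).$$

### 3.3 Adjoining coproducts

Equal diagrams have the same canonical form, because $\mathcal P$ is a model. For the converse we must turn normal forms back into morphisms, and this requires coproducts.

We use the following standard facts [1, Chapters 1–4]. A small category is *sifted* if colimits over it commute with finite products in $\mathbf{Set}$. Such a category is connected. For a small category $\mathcal T$ with finite products, let $\mathrm{Alg}\,\mathcal T$ be the category of functors $\mathcal T\to\mathbf{Set}$ preserving finite products. It is complete and cocomplete, and its limits and sifted colimits are pointwise. The Yoneda embedding $\mathcal T^{op}\to\mathrm{Alg}\,\mathcal T$ preserves finite coproducts and is the free completion under sifted colimits. That is, for $\mathcal E$ with sifted colimits, restriction is an equivalence from the functors $\mathrm{Alg}\,\mathcal T\to\mathcal E$ preserving sifted colimits to all functors $\mathcal T^{op}\to\mathcal E$.

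**Lemma 3.4.** *The free model $\mathcal C$ is a full subcategory of a category $\mathcal D$ with the following properties.*

1. *$\mathcal D$ has finite products extending those of $\mathcal C$, and finite coproducts over which the products distribute.*
2. *The functors $K$, $F$, $G$ and $A\Rightarrow-$, for types $A$, extend to $\mathcal D$. So do the adjunctions $F\dashv G$ and $(-\times A)\dashv(A\Rightarrow-)$.*
3. *Every transformation $\theta:S\to T$ extends to a natural transformation on $\mathcal D$.*

*Proof.* Let $\mathcal D=(\mathrm{Alg}\,\mathcal C)^{op}$. It has all limits and colimits, and the embedding of $\mathcal C$ preserves finite products.

Call a functor $\mathcal D^n\to\mathcal D$ *good* if its opposite preserves sifted colimits. An algebra for $\mathcal C^n$ is an $n$-tuple of algebras for $\mathcal C$. So the universal property says that every functor $\mathcal C^n\to\mathcal D$ has a good extension, which we may choose to agree with it on $\mathcal C^n$. It also says that natural transformations between good functors correspond bijectively to those between their restrictions.

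Projections, constant functors and the binary product are good. So is the binary coproduct, since finite products commute with sifted colimits of algebras. Good functors are closed under tupling and composition.

Take good extensions of $K$, $F$, $G$ and $A\Rightarrow-$. Then every expression denotes a good functor, however often its variables occur. Hence every $\theta$ extends. The units and counits extend for the same reason, and the triangle identities persist by uniqueness.

It remains to prove distributivity. For a finite, possibly empty, family $(Y_j)$, consider the canonical map

$$\coprod_j(Y_j\times Z)\to\Big(\coprod_jY_j\Big)\times Z .$$

It is invertible when $Z$ is a type, because $-\times Z$ is then a left adjoint on $\mathcal D$. Both sides are good functors of $Z$, so it is invertible for every $Z$. ∎

Read each world as an object $|\Gamma|$ of $\mathcal D$, and each family as the coproduct $|\Phi|$ of its members. We take a one-element coproduct to be the object itself, so $|A|=A$ for types. Renamings and family maps become morphisms $|\rho|$ and $|\kappa|$, functorially. Distributivity gives isomorphisms

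$$d_U:|U[\vec\Phi]|\to U(|\vec\Phi|),$$

natural in $\vec\Phi$. They are defined by recursion on $U$, and they are identities on types.

For $s\in\mathrm{Nf}_S(\Gamma)$ and morphisms $g_X:|\Phi_X(s)|\to Z_X$, we define $s\{\vec g\}:|\Gamma|\to S(\vec Z)$. Each hole is replaced by the corresponding component of $g_X$, tuples become tuples, and

$$\begin{aligned}
\mathsf{lam}(s)\{\vec g\}&=\Lambda(s\{\vec g\}),\\
\mathsf{shut}(s)\{\vec g\}&=G(s\{\vec g\})\circ\eta,\\
(n;(s_{i,\Delta}))\{\vec g\}&=K\big(([s_{i,\Delta}\{\vec g\}]_{\Delta})_i\big)\circ|n| .
\end{aligned}$$

Here $[-]_\Delta$ is copairing, and each subterm uses the components of $\vec g$ for its own holes. We write $|u|$ for the result when $S$ is a type. Heads and neutrals are read simultaneously:

$$|\mathsf{id}|=\mathrm{id},\qquad |h.i|=\pi_i|h|,\qquad |n\,u|=\mathrm{ev}\langle|n|,|u|\rangle,$$

$$|\mathsf{open}(n,m)|=\varepsilon\circ F|m|\circ|n|,\qquad|\theta\langle s\rangle|=d_T^{-1}\circ\theta_{|\vec\Phi(s)|}\circ s\{\mathrm{id}\}.$$

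**Lemma 3.5.** *We have $S(\vec k)\circ s\{\vec g\}=s\{\vec k\vec g\}$. If $x\cdot\rho=(x',\lambda)$ for a head or neutral $x$, then $|x||\rho|=|\lambda||x'|$. If $s\cdot\rho=(s',\vec\mu)$, then $s\{\vec g\}|\rho|=s'\{\vec g|\vec\mu|\}$.*

*Proof.* The first claim follows by induction on $s$, from functoriality and naturality of transposition.

The other two follow by simultaneous induction on $x$ and $s$. Application uses naturality of $\mathrm{ev}$. The cases $\mathsf{lam}$ and $\mathsf{shut}$ use naturality of transposition, and boxes use functoriality. In the notation of Section 3.1, the two remaining nontrivial cases are

$$\varepsilon\, F|m|\,|n|\,|\rho|=\varepsilon\, F(|m||\lambda|)\,|n'|=\varepsilon\, F(G|\lambda'|\,|m'|)\,|n'|=|\lambda'|\,|\mathsf{open}(n',m')|$$

and

$$d_T^{-1}\,\theta\, s\{\mathrm{id}\}\,|\rho|=d_T^{-1}\,\theta\, S(|\vec\mu|)\,s'\{\mathrm{id}\}=d_T^{-1}\,T(|\vec\mu|)\,\theta\, s'\{\mathrm{id}\}=|T[\vec\mu]|\,|\theta\langle s'\rangle| .$$

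The second uses naturality of $\theta$ in $\mathcal D$ and naturality of $d_T$. ∎

### 3.4 Correctness

We relate values $v\in\hat A(\Gamma)$ to morphisms $f:|\Gamma|\to A$ of $\mathcal D$, writing $v\Vdash f$. The definition is by induction on the type $A$. It is componentwise at $1$ and at products, and it extends memberwise to families. The other clauses are:

- At $K(\vec A)$, $(n,\vec v)\Vdash f$ if $f=K(\vec f)\circ|n|$ for some $\vec f$ with $\vec v\Vdash\vec f$.
- At $A\Rightarrow B$, $\varphi\Vdash f$ if $\varphi(\rho,v)\Vdash\mathrm{ev}\langle f|\rho|,a\rangle$ for all $\rho$ and all $v\Vdash a$.
- At $GA$, $\varphi\Vdash f$ if $\varphi(n,\rho)\Vdash\varepsilon\circ F(f|\rho|)\circ|n|$ for all $(n,\rho)$.

If $v\Vdash f$, then $v[\rho]\Vdash f|\rho|$. This follows by induction on the type, using Lemma 3.5 at $K$.

**Lemma 3.6.** *Take types $\vec A$ and put $P_X=\hat A_X$.*

1. *If $\vec p\Vdash\vec g$, then ${\uparrow^{\vec p}_T}(h,\kappa)\Vdash T(\vec g)\,d_T\,|\kappa|\,|h|$ and ${\Uparrow^{\vec p}_U}(\kappa)\Vdash U(\vec g)\,d_U\,|\kappa|$.*
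2. *If $v\Vdash f$ at type $S(\vec A)$ and ${\downarrow_S}v=(s,\vec p)$, then $f=s\{\vec g\}$ for some $\vec g$ with $\vec p\Vdash\vec g$.*

*Proof.* Use simultaneous induction on the expression. Products are treated componentwise.

(1) At a variable, the claim is stability of $\Vdash$ under restriction. The case $\Uparrow_T$ follows from the case $\uparrow_T$. At $K(\vec U)$, the morphism in question is $K((U_j(\vec g)\,d_{U_j}|\kappa_j|)_j)\circ|n|$, and the hypothesis for the $\Uparrow_{U_j}$ applies.

At $A\Rightarrow T'$, put $t=T'(\vec g)\,d_{T'}$. The morphism in question is $f=(A\Rightarrow t|\kappa_0|)\circ|n|$. Let $v\Vdash a$ and $u={\downarrow_A}v$. By (2) for $A$, we have $a=|u|$. By Lemma 3.5,

$$\mathrm{ev}\langle f|\rho|,a\rangle=t\,|\kappa_0\lambda|\,|n'\,u| ,$$

and the hypothesis for $T'$ applies. At $GT'$, the morphism is $f=G(t|\kappa_0|)\circ|n|$. The hypothesis for $T'$ applies because

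$$\varepsilon\, F(f|\rho|)\,|m|=t\,|\kappa_0\lambda|\,|\mathsf{open}(m,n')| .$$

(2) At a variable, take $g_X=f$. At $K(\vec S)$, write $f=K(\vec f)\circ|n|$ with $\vec v\Vdash\vec f$. Apply the hypothesis in each compartment and collect the resulting morphisms. Different compartments have different holes, so these choices do not conflict.

At $A\Rightarrow S'$, part (1) gives ${\uparrow_A}(\mathsf{id},\pi_2)\Vdash\pi_2$. So the value passed to $\downarrow_{S'}$ is related to $\mathrm{ev}\langle f\pi_1,\pi_2\rangle$. At $GS'$, that value is related to $\varepsilon\circ Ff$. In both cases, apply the hypothesis and transpose. ∎

**Lemma 3.7.** *For every diagram $e:A\to B$, if $v\Vdash f$ then $\hat e(v)\Vdash ef$.*

*Proof.* Use induction on $e$. Identities, composition, tuples, projections, evaluation and the boxes $K$, $F$ follow directly from the definition. Abstraction uses stability under restriction, and the box $G$ uses naturality of $\varepsilon$.

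For the unit, $\eta(v)(n,\rho)=(n,v[\rho])$ is related to $F(f|\rho|)\,|n|$, which equals $\varepsilon\,F(\eta f|\rho|)\,|n|$. For the counit, suppose $f=Ff'\circ|n|$ with $\varphi\Vdash f'$. Then $\varphi(n,\mathrm{id})\Vdash\varepsilon f$.

Finally, let $e=\theta_{\vec A}$ and ${\downarrow_S}v=(s,\vec p)$. Lemma 3.6(2) gives $f=s\{\vec g\}$ with $\vec p\Vdash\vec g$. By Lemma 3.5 and naturality of $\theta$ in $\mathcal D$,

$$\theta_{\vec A}\,f=\theta_{\vec A}\,S(\vec g)\,s\{\mathrm{id}\}=T(\vec g)\,\theta_{|\vec\Phi(s)|}\,s\{\mathrm{id}\}=T(\vec g)\,d_T\,|\theta\langle s\rangle| .$$

By Lemma 3.6(1), $\hat\theta(v)$ is related to this morphism. ∎

**Theorem 3.8 (Canonical forms).** *Let $\Sigma$ be a guarded signature. Two diagrams $f,g:A\to B$ are equal in the free model if and only if $\mathrm{nf}(f)$ and $\mathrm{nf}(g)$ are identical. The form $\mathrm{nf}(f)$ is computable from $\Sigma$ and $f$. In particular, equality of diagrams is decidable.*

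*Proof.* If $f$ and $g$ are equal, then $\hat f=\hat g$, so their canonical forms agree.

Conversely, Lemma 3.6(1) gives ${\uparrow_A}(\mathsf{id},\mathrm{id})\Vdash\mathrm{id}_A$. Lemmas 3.7 and 3.6(2) then give $|\mathrm{nf}(f)|=f$ in $\mathcal D$. So diagrams with the same canonical form are equal in $\mathcal D$, and hence in its subcategory $\mathcal C$.

For computability, code worlds, renamings and normal forms by natural numbers. Represent values of $\hat A$ by recursion on $A$: tuples at products, a code with finite lists of values at $K$ and $F$, and functions at $\Rightarrow$ and $G$. Every operation in Sections 3.1 and 3.2 is defined by structural recursion on expressions or on finite syntax. For fixed types it is therefore a term of Gödel's System T, which can be written down effectively. The code of $\mathrm{nf}(f)$ is the value of a closed numerical term obtained in this way. ∎

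In Example 2.3, the neutral for $z$ has the empty family as its argument. So the normal form passed to $m$ has no hole for $X$, and the final box has no compartments. This is how the algorithm forgets $f$.

Call a functor into a presheaf category *familial* if each of its components is a coproduct of representable functors. The functors $\hat K$ are familial, so Theorem 3.8 also gives a completeness result.

**Corollary 3.9.** *Over a guarded signature, an equation holds in all models if it holds in the presheaf models whose opaque symbols denote familial functors.*

## 4 Limits of decidability

We use Post's theorem [23] in the following form. There are a finite alphabet, finitely many relations $l=r$ between nonempty words, and a nonempty word $v$, such that it is undecidable whether a given word $w$ is equivalent to $v$. We write $w\sim v$ for this equivalence.

Add two new letters $\sharp$ and $\flat$, and put $\bar w=\sharp w\flat$. Let $M$ be the monoid on the enlarged alphabet with the same relations, and let $J=M\bar vM$. The words representing the same element as $\bar w$ are exactly the words $\sharp w'\flat$ with $w'\sim w$. Hence

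$$\bar w\in J\quad\text{if and only if}\quad w\sim v .$$

Regard each letter as a unary opaque symbol, and each word as a composite functor. Let $\Sigma_0$ consist of these symbols, a base type $o$, and transformations $l(X)\to r(X)$ and $r(X)\to l(X)$ for each relation. This signature is guarded. If $w\sim v$, its transformations compose to a natural transformation $\bar w(X)\to\bar v(X)$.

### 4.1 Unguarded targets

An unguarded variable has either no enclosing constructor other than $\times$, or has $F$, $G$ or $\Rightarrow$ as the nearest one. We treat all four cases, and show also that a more distant opaque symbol does not help.

Extend $\Sigma_0$ to a guarded signature $\Sigma_1$ by a base type $b$, constants $c_0,c_1:1\to b$, a unary opaque symbol $L$ and an adjoint pair $(F,G)$. Put $H=\bar v(o)$.

**Theorem 4.1.** *Equality of diagrams is undecidable after adding to $\Sigma_1$ a single transformation $\zeta$ of any one of the shapes*

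$$H\to X,\qquad H\to GX,\qquad H\to(b\Rightarrow X),\qquad H\to FX,\qquad Y\to L(Y\times(H\Rightarrow X)).$$

*Proof.* Given $w$, put $E=\bar w(o)$. If $w\sim v$, there is a diagram $p:E\to H$. In each case we construct from $w$ two diagrams $f_0,f_1$, which are equal whenever such a $p$ exists.

In the first three cases, the target is $RX$ for a right adjoint $R$. Let $t:E\to R1$ be the unique morphism, and put $f_i=Rc_i\circ t$. If $p$ exists, then $t=\zeta_1p$. Naturality gives $f_i=\zeta_bp$ for both $i$.

In the fourth case, $\varepsilon\circ\zeta_{GX}:H\to X$ is natural in $X$. So we use the diagrams of the first case.

In the fifth case, put $f_i=L(c_i\circ{!})\circ\zeta_{E,1}$. If $p$ exists, let $q=\mathrm{ev}\langle\pi_2,p\pi_1\rangle:E\times(H\Rightarrow b)\to b$. Then $q\circ(E\times(H\Rightarrow c_i))=c_i\circ{!}$. Naturality gives $f_i=Lq\circ\zeta_{E,b}$ for both $i$.

Now suppose $w\not\sim v$. We separate $f_0$ from $f_1$ in the cartesian closed category of $M$-indexed families of sets. Interpret a letter $a$ by $(aX)_u=X_{ua}$. Related words then denote the same functor, so the transformations of $\Sigma_0$ can be identities. Let $o_u$ be a singleton if $u=\bar w$ in $M$, and empty otherwise. Let $b$ be constantly $\{0,1\}$, with $c_i=i$. Let $F$, $G$ and $L$ be identity functors.

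Since $\bar w\notin J$, every set $H_u=o_{u\bar v}$ is empty. So $H$ is initial and $H\Rightarrow X$ is terminal, which provides $\zeta$ in all five cases. At the unit of $M$, however, $E$ is a singleton. There $f_i$ returns $i$, or the constant function with value $i$.

Thus $f_0=f_1$ if and only if $w\sim v$. ∎

### 4.2 Diagrams without cartesian products

A signature whose expressions use only variables and opaque symbols makes sense in any category. We may therefore form its free model with other structure in place of cartesian closure.

Extend $\Sigma_0$ to a guarded signature $\Sigma_2$ by a base type $z$, a binary opaque symbol $K$, and

$$\omega:\bar v(X)\to z,\qquad e:K(X,X)\to o,\qquad\gamma:o\to o .$$

**Theorem 4.2.** *Equality is undecidable in the free model of $\Sigma_2$ among categories. The same holds among monoidal, symmetric monoidal, symmetric monoidal closed, and compact closed categories.*

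*Proof.* Put $E=\bar w(o)$. We show that

$$e_E\circ K(\bar w(\gamma),\mathrm{id}_E)=e_E\tag{$*$}$$

holds if and only if $w\sim v$.

If $w\sim v$, composing with $\omega$ gives a natural transformation $\alpha:\bar w(X)\to z$. Its naturality gives $\alpha_o\circ\bar w(\gamma)=\alpha_o$. Naturality of $e$ gives $e_E=e_z\circ K(\alpha_o,\alpha_o)$. Together these prove $(*)$.

Suppose $w\not\sim v$. Let $Q$ be the monoid obtained from $M$ by collapsing $J$ to an absorbing element $\bot$. It is countably infinite, since the powers of $\sharp$ remain distinct. Form a groupoid with objects $Q$, with automorphism group $\mathbb Z/2$ at each object, and with no other morphisms. Transport addition from $\mathbb Z$ to $Q$ along any bijection, and tensor morphisms by addition. This is a strict compact closed category, so it has all the structures listed.

Interpret a letter $a$ as the functor $x\mapsto ax$. On morphisms it is the identity of $\mathbb Z/2$ when $ax\ne\bot$, and zero otherwise. Since $\bot$ is absorbing, every nonempty word acts by the same rule. So related words denote the same functor, and $\bar v$ denotes the constant functor at $\bot$.

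Let $o$ be the unit of the monoid $Q$, and let $z=\bot$. Put $K(x,y)=o$ and $K(f,g)=f+g$. Then $K(X,X)$ is the constant functor at $o$. All transformations except $\gamma$ can therefore be identities. Interpret $\gamma$ as the nonzero automorphism.

Since $\bar w\ne\bot$, the morphism $\bar w(\gamma)$ is nonzero. So the left side of $(*)$ is nonzero and the right side is zero. ∎

**Remark 4.3.** The transformations of $\Sigma_2$ form an ordinary term rewriting system, and only the rule $e$ fails to be left-linear. The free model among categories consists of its ground proof terms modulo functoriality and the exchange law of rewriting logic [22]. So that equivalence of proofs is undecidable for a fixed finite system.

In the cartesian closed calculus, $(*)$ always holds: replace $\alpha_o$ by the map to the terminal object.

### 4.3 Self-distributivity

Each transformation in Theorem 4.1 creates a variable. We have not settled the unguarded case in which no variable is created. Even one linear transformation of this kind contains a classical word problem.

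**Proposition 4.4.** *Take one base type $A$ and one transformation $\theta:A\times X\to X$, and write $a\triangleright b=\theta_A\langle a,b\rangle$. Two terms in $\triangleright$ and $n$ variables are equal as diagrams $A^n\to A$ if and only if they are equal modulo*

$$a\triangleright(b\triangleright c)=(a\triangleright b)\triangleright(a\triangleright c).$$

*Proof.* Naturality along the projections gives $\theta_{A\times A}\langle a,\langle b,c\rangle\rangle=\langle a\triangleright b,a\triangleright c\rangle$. Naturality along $\theta_A$ itself then gives the displayed law.

Conversely, let $Q$ be any algebra satisfying the law. Consider the sets $X$ with a map $Q\times X\to X$ such that $a\cdot(b\cdot x)=(a\triangleright b)\cdot(a\cdot x)$. They form the category of actions of a monoid, which is cartesian closed. The algebra $Q$ is an object of this category, and the maps $Q\times X\to X$ are equivariant and natural in $X$. This is a model in which $\triangleright$ is the operation of $Q$. ∎

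This word problem is decidable, by work of Laver [19] and Dehornoy [12]. Any extension of Theorem 3.8 to all linear transformations would contain their result.

## 5 Related work

### 5.1 String diagrams

Our calculus follows [4], which builds on Melliès's account of functor boxes [21]. Braithwaite and Román [7] give a syntax for lax and oplax functor boxes, and Reader and Di Giorgio [24] give one for closed symmetric monoidal categories.

Delpeuch and Vicary [13] decide equality of planar string diagrams. This is the setting of natural transformations between composites of unary functors, without products or closure. Heijltjes and Houston [16] show that proof equivalence in multiplicative linear logic with units is PSPACE-complete. Their result obstructs efficient canonical graphs, whereas Theorems 4.1 and 4.2 exclude computable ones.

### 5.2 Coherence and rewriting

Kelly's calculus of many-variable functors [17] organises transformations by the pattern of their variables. Theorem 3.8 allows every covariant pattern at once, under the assumptions of guardedness and cartesian closure.

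For left-linear rewriting, equality modulo naturality is the well-understood permutation equivalence originating with Lévy [20]; see [26, Chapter 8]. Remark 4.3 concerns the case beyond left-linearity.

Dawson, Paré and Pronk [11] prove that equality can become undecidable when adjoints are freely added to a category with decidable equality. Their use of zigzags through hidden intermediate objects is the closest precedent we know for Theorem 4.2.

### 5.3 Normalisation

The method of Section 3 is normalisation by evaluation [5] in its presheaf form [3, 14]. Our treatment of $F\dashv G$ follows Fitch-style modal calculi [9, 27]. Gratzer [15] proves normalisation for modalities that behave as right adjoints, with 2-cells between their composites. His setting admits equations between 2-cells, which ours does not. Ours admits arbitrary functors of several arguments and repeated variables.

Keeping a pending map on a neutral term, in order to decide functor laws, appears in [2, 18]. The idea of a most general instance is familiar from familial functors and generic morphisms [8, 28], and from the testing of polymorphic programs [6]. The sifted completion is classical [1]. What we add is the use of families of contexts to obtain such instances for nonlinear transformations, and the use of that completion to justify them in a calculus without sums.

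With an empty type, equality depends on inhabitation, as is well known; see [25]. Theorem 4.1 combines this mechanism with a signature in which inhabitation is undecidable. For background on self-distributivity, see [10].

## 6 Conclusion and further work

For guarded signatures, one computable form absorbs all the laws of cartesian closed functorial string diagrams. Cartesian closure is essential to the argument. Products supply a completion to which nonlinear transformations extend, and exponentials make its coproducts distributive. The corresponding word problem for monoidal closed diagrams is undecidable.

Two questions remain. We do not know whether equality is decidable for unguarded signatures in which every variable of a target occurs in its source. We have also imposed no equations on the transformations, such as the monad laws or associativity of addition. It would be useful to know which equations can be added while keeping a canonical form.
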